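# On Conditional Independence in Singular Limits of Lyapunov Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graphical Lyapunov models satisfy no conditional independence relations beyond those that follow from marginal independence. We show how this changes in the singular limit in which nodes track their parents infinitely fast. Partial correlations converge in this limit, and we determine which of them vanish for all edge weights. In a connected graph there are exactly two mechanisms: an initial unbranched path and a directed cycle, each with constant noise variance. The classification covers all conditioning sets in rooted graphs, and conditioning on all remaining variables in arbitrary directed graphs. As an application, we determine when directed effective resistances obey the series law.

## 1. Introduction

Fix a matrix $D=\operatorname{diag}(d_1,\dots,d_p)$ with positive diagonal. For stable $M$, the process $dX=MX\,dt+\sqrt{2D}\,dB$ has stationary distribution $\mathcal N(0,\Sigma)$, where
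$$M\Sigma+\Sigma M^T+2D=0.\tag{1.1}$$
Boege et al. (2024) proved that all conditional independences forced by the zero pattern of $M$ come from marginal independences. A directed path, for instance, forces none.

Lumpp and Drton (2025) reprove a key step of this result by giving some edges a weight $m\to\infty$, so that their endpoints become perfectly correlated. Along a path of such fast edges, the $1/m$ term of the covariance matrix is the Toeplitz matrix $(-|k-l|)_{k,l}$. They use this matrix to check a determinantal condition. It also says that the rescaled fluctuations along the path form a random walk, which is Markov. We therefore ask which conditional independences emerge in the limit when the fast edges form an arbitrary directed graph.

**Notation.** Let $G$ be a directed graph on $V=[p]$, without loops or parallel edges. Directed cycles, including those of length two, are allowed. Positive weights $w_{uv}$ on the edges $u\to v$ define a matrix $L$ by
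$$(Lx)_v=\sum_{u\to v}w_{uv}(x_u-x_v).$$
Being the generator of a Markov chain, $L$ is *semistable*: apart from a possible semisimple eigenvalue zero, its eigenvalues have negative real part. A *root* is a node from which every node can be reached. The graph is rooted if and only if $\ker L=\mathbb R\mathbf 1$, that is, if the fast edges pull all variables to one common value.

For semistable $M$, choose $Q$ of full row rank with $\ker Q=\ker M$. Then $QM=AQ$ with $A$ stable, and we set
$$\Theta(M)=Q^T\Omega^{-1}Q,\qquad\text{where}\quad A\Omega+\Omega A^T+2QDQ^T=0.\tag{1.2}$$
Thus $\Omega$ is the stationary covariance of $QX$. The matrix $\Theta(M)$ does not depend on $Q$, and it equals $\Sigma^{-1}$ for stable $M$. We abbreviate $\Theta=\Theta(L)$.

For $W\subseteq V$, let $G_W$ be the subgraph induced by $W$ and its ancestors. A *stem* of a graph is a directed path $v_0\to\dots\to v_b$ such that

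- $d_{v_0}=\dots=d_{v_b}$, and
- no other edge enters $v_0,\dots,v_b$ or leaves $v_0,\dots,v_{b-1}$.

**Example 1.1.** Consider three nodes and two edges, with weights $w,w'$. Solving (1.2) gives
$$\operatorname{Cov}(X_i-X_s,\,X_j-X_s)=\begin{cases}(d_s-d_i)/(w+w')&\text{for } i\to s\to j,\\ 2d_s/(w+w')&\text{for } i\leftarrow s\to j.\end{cases}$$
The first covariance vanishes exactly when $i\to s$ is a stem. The second never vanishes.

We can now state the main result.

**Theorem 1.2.** *Let $i,j\in V$ be distinct, $S\subseteq V\setminus\{i,j\}$, and $W=S\cup\{i,j\}$. Assume that $G$ is rooted or that $W=V$. Let $\Theta^W$ be the Schur complement of $\Theta$ obtained by eliminating $V\setminus W$.*

*(a) Let $M^{(m)}$ be stable matrices with $M^{(m)}/m\to L$, and let $\Sigma^{(m)}$ be the corresponding solutions of (1.1). Then $\frac1m(\Sigma^{(m)}_{W,W})^{-1}\to\Theta^W$. If neither $i$ nor $j$ is isolated, their partial correlation given $S$ converges to $-\Theta^W_{ij}/(\Theta^W_{ii}\Theta^W_{jj})^{1/2}$.*

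*(b) We have $\Theta^W_{ij}=0$ for all positive weights if and only if one of the following holds:*

- *(i) $i$ and $j$ lie in different connected components of $G_W$;*
- *(ii) some stem of $G_W$ ends in $S$ and contains exactly one of $i,j$;*
- *(iii) $i$ and $j$ lie in a connected component of $G_W$ that is a directed cycle, $d_v$ is constant on this cycle, and both arcs between $i$ and $j$ meet $S$.*

*In all other cases, $\Theta^W_{ij}\ne0$ for almost all weights.*

**Remark 1.3.** The main content of the theorem is the necessity of (i)–(iii). The two mechanisms themselves have precedents. For $D=I$, Young et al. (2016b) computed the solution of (1.2) for directed paths and cycles, in the language of effective resistance. Young et al. (2016a) showed that removing an initial path preserves the remaining resistances. Independence along a stem is a Gaussian form of the output theorem of Burke (1956); see O'Connell and Ortmann (2014) for related product-form diffusions. We are not aware of an earlier converse of the kind given in (b). Passing to subgraphs and merging nodes through perfect correlation are ideas that we take from Boege et al. (2024) and Lumpp and Drton (2025).

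**Remark 1.4.** The assumption on $G$ and $W$ cannot be dropped. Take $D=I$, the path $r\to i\to s\to j$, a further node $u$ with an edge $u\to s$, and $S=\{r,s\}$. By Lemma 3.2 below, $x^T\Theta x$ is a multiple of $(x_i-x_r)^2$ plus a quadratic form in $x_s$, $x_j$ and a weighted mean of $x_i$ and $x_u$. Minimizing over $x_u$ gives $\Theta^W_{ij}=0$, although (i)–(iii) fail. We do not classify the case of unrooted graphs with unobserved nodes.

Section 2 illustrates the theorem, and Section 3 proves it. Section 4 draws consequences for effective resistance. Two of the proofs for Section 3 are given in the appendix.

## 2. Motivating example

**Example 2.1.** Let $D=I$ and $M^{(m)}=mL-I$. Start from the path $1\to2\to3\to4$ and add at most one edge. None of the resulting Lyapunov models satisfies any conditional independence relation. The table lists the pairs whose partial correlation, given the other two variables, tends to zero for all weights.

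| Added edge | Pairs | Reason |
|---|---|---|
| none | $13,\ 14,\ 24$ | the path is a stem |
| $4\to3$ | $13,\ 14$ | $1\to2$ is a stem |
| $4\to2$ | none | (ii) and (iii) fail |
| $4\to1$ | $13,\ 24$ | directed cycle |

Lengthening the feedback loop first removes all the independences, and then restores two of them.

There is no conflict with Lumpp and Drton (2025), where dependence across a fast path survives the limit. Their two endpoints are attached by slow edges, so they are isolated nodes of $G$. Theorem 1.2 describes the dependence among the fast variables themselves.

## 3. Proof of the theorem

A *source component* is a strongly connected component with no incoming edges. For $Q$ we may take the rows of $L$, omitting one row from each source component. Hence $\Theta^W$ is a rational function of the weights, and the last sentence of the theorem follows from the rest.

### 3.1. Convergence and sufficiency

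The first lemma is an instance of the continuity of maximal solutions of Riccati equations (Lancaster and Rodman, 1995). We give a direct proof.

**Lemma 3.1.** *For semistable $M$, the matrix $\Theta(M)$ is the unique positive semidefinite solution $P$ of*
$$PM+M^TP+2PDP=0,\qquad \operatorname{tr}(DP)=-\operatorname{tr}M.\tag{3.1}$$
*It is a continuous function on the set of semistable matrices.*

*Proof.* The equations follow from (1.2) and $\operatorname{tr}A=\operatorname{tr}M$. Conversely, let $P\succeq0$ satisfy them. Its kernel is $M$-invariant, so we can write $P=Q^T\Omega^{-1}Q$ and $QM=AQ$, with $Q$ of full row rank and $\Omega\succ0$. The first equation becomes the Lyapunov equation in (1.2). Therefore $A$ is stable and $\operatorname{tr}A=-\operatorname{tr}(DP)=\operatorname{tr}M$.

Stability of $A$ gives $\ker M\subseteq\ker P$. The restriction of $M$ to $\ker P$ has trace zero, so it vanishes by semistability. Thus $\ker P=\ker M$ and $P=\Theta(M)$.

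If $M_n\to M$, the trace identity bounds $\Theta(M_n)$, and every limit point solves (3.1). This proves continuity. ∎

*Proof of Theorem 1.2(a).* We have $\frac1m(\Sigma^{(m)})^{-1}=\Theta(M^{(m)}/m)\to\Theta$. If $G$ is rooted, then $\ker\Theta=\mathbb R\mathbf 1$. The eliminated block is then invertible, so the Schur complements converge, and the limit has positive diagonal. If $W=V$, nothing is eliminated, and $\Theta_{ii}=0$ only if column $i$ of $L$ vanishes, that is, only if $i$ is isolated. ∎

**Lemma 3.2.** *(a) Let $u\to v$ be a stem with weight $w$ and $d_u=d_v=d$. If $\Theta'$ belongs to $G-u$, then*
$$x^T\Theta x=\frac{w}{2d}(x_v-x_u)^2+x_{V\setminus u}^T\Theta'x_{V\setminus u}.$$
*(b) If $G$ is a directed cycle and $D=dI$, then $x^T\Theta x=\frac1{2d}\sum_{u\to v}w_{uv}(x_v-x_u)^2$.*

*Proof.* (a) Let $Q',A',\Omega'$ belong to $G-u$, and let $q$ be column $v$ of $Q'$. The coordinates $Y=X_v-X_u$ and $Z=Q'X_{V\setminus u}$ have drifts $-wY$ and $A'Z-wqY$. The noise of $Y$ has variance $4d$, and its covariance with the noise of $Z$ is $2dq$. Hence $\operatorname{diag}(2d/w,\Omega')$ solves their Lyapunov equation.

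(b) Write $L=-\Lambda\Delta$, where $\Lambda$ is the diagonal matrix of weights and $I-\Delta$ is a cyclic permutation matrix. Since $\Delta\Delta^T=\Delta+\Delta^T$, the matrix $\Delta^T\Lambda\Delta/(2d)$ solves (3.1). ∎

For rooted $G$, we regard $X$ as a centered Gaussian vector modulo constants, with $QX\sim\mathcal N(0,\Omega)$. The matrix $\Theta^W$ has zero row sums. Deleting its row and column $s$ gives the inverse covariance of $(X_v-X_s)_{v\in W\setminus s}$. For $s\in S$, it follows that $\Theta^W_{ij}=0$ if and only if
$$\kappa:=\operatorname{Cov}\big(X_i-X_s,\ X_j-X_s\ \big|\ X_t-X_s,\ t\in S\big)=0.\tag{3.2}$$
The coordinates in $G_W$ evolve autonomously, so replacing $G$ by $G_W$ does not change $\Theta^W$.

*Proof of sufficiency in Theorem 1.2(b).* Assume $G=G_W$. The matrix $\Theta$ is block diagonal over connected components. Apply Lemma 3.2 to the cycle, or repeatedly along the stem. In each of (i)–(iii), the set $S$ separates $i$ from $j$ in the graph of nonzero entries of $\Theta$. Hence $\Theta^W_{ij}=0$. ∎

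### 3.2. Necessity for rooted graphs

Let $G$ be rooted. We write $i\perp_Gj\mid S$ if $\Theta^W_{ij}=0$ for all positive weights.

A node $v$ with a single parent $u$ is *contracted* by deleting it and letting its outgoing edges start at $u$. Loops are dropped and parallel edges are merged. The node $u$ keeps its value $d_u$, and it takes over the role of $v$ if $v\in W$. We allow a contraction only if at most one of $u,v$ is in $W$, or if both are in $S$.

**Lemma 3.3.** *The relation $i\perp_Gj\mid S$ is preserved by contractions. It also implies $i\perp_Hj\mid S\cap V(H)$ for every rooted subgraph $H$ containing $i$ and $j$.*

The proof is in Appendix A.1. A *proper trek* between $i$ and $j$ consists of two directed paths of positive length that end in $i$ and $j$ and have only their first node in common.

**Lemma 3.4.** *If $i\perp_Gj\mid S$, then every directed path between $i$ and $j$ meets $S$, and there is no proper trek between $i$ and $j$.*

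*Proof.* For $S=\emptyset$, the matrix $\Theta^W$ is a nonzero symmetric $2\times2$ matrix with zero row sums, so $\Theta^W_{ij}\neq0$. By Lemma 3.3, every rooted subgraph containing $i,j$ therefore meets $S$. A proper trek would then contract to $i\leftarrow s\to j$ with $s\in S$, contradicting Example 1.1. ∎

Let $P:v_0\to\dots\to v_n$ be a directed path. An *ear* from $v_e$ to $v_c$ is a directed path of positive length, or a directed cycle if $e=c$, whose edges and inner nodes do not belong to $P$. The next proposition is the core of the argument and is proved in Appendix A.2.

**Proposition 3.5.** *Suppose $i\perp_Gj\mid S$. Let $P:v_0\to\dots\to v_n$ be a directed path with $v_a=i$ and $v_n=j$, and let $v_b$ be its first node in $S$ after $i$.*

1. *We have $d_{v_0}=\dots=d_{v_b}$. Moreover, $d_v$ is constant on every directed cycle through $i$ and $j$.*
2. *For $e<b$, no directed path from $v_e$ to $S\setminus P$ meets $P$ only in $v_e$.*
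3. *If an ear from $v_e$ to $v_c$ has $e<b$ or $c\le b$, then $e=n$ and $c=0$.*

*Proof of necessity for rooted $G$.* Assume $G=G_W$ and $i\perp_Gj\mid S$. For any path $P$ as in Proposition 3.5,
$$\text{every edge leaving }v_0,\dots,v_{b-1}\text{ belongs to }P.\tag{3.3}$$
Indeed, any other such edge could be continued to $W$. Stopping at the first node of $W\cup P$ would contradict part 2 or part 3.

Take a spanning tree directed away from a root. By Lemma 3.4, one of $i,j$, say $i$, is an ancestor of the other in this tree. Let $P$ be the tree path from the root to $j$. If all edges entering $v_0,\dots,v_b$ belong to $P$, then part 1 and (3.3) give (ii).

Otherwise, since all nodes are reachable from $v_0$, an additional entering edge is the last edge of an ear. By part 3, this ear closes $P$ to a directed cycle $C$. By Lemma 3.4, both arcs of $C$ between $i$ and $j$ meet $S$. Let $s$ and $s'$ be the first nodes of $S$ after $i$ and after $j$, respectively.

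Apply (3.3) to the two spanning paths of $C$ that end in $j$ and in $i$. Every edge leaving a node of the open arcs $(j,s)$ and $(i,s')$ then belongs to $C$. These arcs cover $C$, and $C$ contains a root, so $G=C$. Part 1 now gives (iii). ∎

### 3.3. Necessity for arbitrary graphs

Let $W=V$, and write $u\sim v$ if $\Theta_{uv}$ is not identically zero. By Lemma 3.1, we may let weights tend to zero. So $u\sim v$ in a subgraph implies $u\sim v$ in $G$.

**Lemma 3.6.** *Let $u,t,v$ be distinct, and let $t$ be a sink. If $u\sim t$ and $t\sim v$, then $u\sim v$.*

*Proof.* Let $Q'$ and $\Theta'$ belong to $G-t$, padded with zeros. Appending row $t$ of $L$ to $Q'$ gives a valid $Q$, and block inversion of $\Omega$ yields $\Theta=\Theta'+\tau\tau^T$ for a vector $\tau$. Thus
$$\Theta_{tt}(\Theta_{uv}-\Theta'_{uv})=\Theta_{ut}\Theta_{tv}.$$
If $\Theta_{uv}$ vanishes identically, then so does $\Theta'_{uv}$, and hence so does one of the two rational functions on the right. ∎

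*Proof of necessity for $W=V$.*

*Step 1: $i$ and $j$ have a common ancestor.* Choose one in a source component, and let $H$ be the subgraph induced by it and its descendants. If $i\not\sim j$, then (ii) or (iii) holds for the rooted graph $H$. Under (iii), $H$ is the source component itself. It is then a connected component of $G$, and we are done.

Under (ii), we may assume that $H$ has a stem $v_0\to\dots\to v_b$ that avoids $j$ and has $v_{b-1}=i$. Suppose this is not a stem of $G$. No edge leaves $H$, and $v_0$ has no parent in $G$. So there is an edge $x\to v_c$ with $x\notin H$ and $1\le c\le b$.

Keep only this edge and a directed path from $v_{c-1}$ to $j$. Give the edges $v_{c-1}\to v_c$ and $x\to v_c$ the weights $\lambda w$ and $(1-\lambda)w$. The two sources act only through $\lambda X_{v_{c-1}}+(1-\lambda)X_x$, a Brownian motion with noise parameter $\lambda^2d_{v_{c-1}}+(1-\lambda)^2d_x$. So the quadratic form $\Theta$ is that of a directed path with this combination as its first variable. In particular, $\Theta_{ij}$ equals the corresponding entry for the path, multiplied by $\lambda$ if $i=v_{c-1}$.

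Choose $\lambda$ so that the noise parameter differs from $d_{v_c}$. The path then has no stem of positive length, and the rooted case gives $i\sim j$, a contradiction.

*Step 2: $i$ and $j$ have no common ancestor.* Assume that (i) and (ii) fail. We show that $i\sim j$.

Choose a shortest sequence $U_1,\dots,U_k$ of sets, each consisting of a source component and its descendants, such that $i\in U_1$, $j\in U_k$ and consecutive sets intersect. Then $k\ge2$, nonconsecutive sets are disjoint, and each of $i,j$ lies in just one of the sets. Pick $t_a\in U_a\cap U_{a+1}$ for $1\le a<k$, and put $t_0=i$, $t_k=j$.

Let $G'$ arise by deleting all edges that leave $t_1,\dots,t_{k-1}$. For $1\le a<k$, the descendants of $t_a$ lie in $U_a\cap U_{a+1}$, which contains no other $t_{a'}$. Consecutive nodes $t_{a-1},t_a$ therefore still have a common ancestor in $G'$. A sink lies on no cycle and can only be the last node of a stem. So Step 1 gives $t_{a-1}\sim t_a$ in $G'$ for $1<a<k$. By Lemma 3.6, it remains to arrange that $i\sim t_1$ and $t_{k-1}\sim j$ in $G'$.

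If $i\not\sim t_1$ in $G'$, Step 1 provides a stem of $G'$ whose last edge is $i\to s$. Here $s\ne j$, so this is not a stem of $G$. The nodes of the stem up to $i$ have the same edges in both graphs, so $s$ has lost a parent, which must be $t_1$. Thus failure at $i$ means that

> $i$ has a single child $s$, this child lies in $U_1\cap U_2$, and $t_1\to s$ in $G$.

We avoid this by taking $t_1$ to be a child of $i$ whenever $U_1\cap U_2$ contains one. We treat $j$ in the same way.

The two requirements conflict only if $k=2$ and $i,j$ have children $t,t'$ in $U_1\cap U_2$. If both choices $t_1=t$ and $t_1=t'$ fail, then $G$ contains $i\to t\rightleftarrows t'\leftarrow j$. In this subgraph, give the outer edges weight $1-\mu$ and the inner edges weight $\mu$, and use the coordinates
$$Z_1=X_t-(1-\mu)X_i-\mu X_{t'},\qquad Z_2=X_{t'}-(1-\mu)X_j-\mu X_t.$$
Their drifts are $-Z_1+\mu Z_2$ and $-Z_2+\mu Z_1$, and $\Theta_{ij}=(1-\mu)^2(\Omega^{-1})_{12}$. Substituting a diagonal $\Omega$ into (1.2) gives
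$$(1-\mu)(d_i+d_j)=(1+\mu)(d_t+d_{t'}).$$
This holds for at most one $\mu\in(0,1)$, so $i\sim j$. ∎

## 4. An application involving effective resistance

Let $G$ be rooted and $D=I$. With edge directions reversed, the effective resistance of Young et al. (2016a) is $R_{uv}=\operatorname{Var}(X_u-X_v)$. Young et al. (2016b) proved that these resistances add along a directed path, and showed that additivity fails in directed trees. Theorem 1.2 gives the exact range of the series law.

**Corollary 4.1.** *For distinct nodes $i,s,j$, we have $R_{ij}=R_{is}+R_{sj}$ for all weights if and only if some stem of $G_{\{i,s,j\}}$ ends in $s$ and contains exactly one of $i,j$.*

*Proof.* For $S=\{s\}$, we have $R_{is}+R_{sj}-R_{ij}=2\kappa$. Neither (i) nor (iii) can hold. ∎

Fitch (2019) introduced the undirected network, with possibly negative conductances, that has the same resistances as $G$. Its Laplacian is $\Theta$, and its Kron reduction to $W$ has Laplacian $\Theta^W$. Generically, only two shapes occur.

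**Corollary 4.2.** *Let $|W|\ge3$. For almost all weights, the network with Laplacian $\Theta^W$ is as follows. If $G_W$ is a directed cycle, it is the cycle through $W$ in the inherited order. Otherwise, let $u_1,\dots,u_q$ be the nodes of $W$ on the longest stem of $G_W$, in order, with $q=0$ if there are none. The network is then the union of the path $u_1-\dots-u_q$ and the complete graph on $W\setminus\{u_1,\dots,u_{q-1}\}$.*

*Proof.* Apply Theorem 1.2(b) to each pair in $W$. ∎

## Appendix A. Proofs and calculations for Section 3

### A.1. Proof of Lemma 3.3

We use a standard separation of time scales. Let a stationary Ornstein–Uhlenbeck process $(Z,Y)$ have a fixed noise covariance $C\succ0$ and drift matrix
$$\begin{pmatrix}A_{11}&A_{12}\\A_{21}&A_{22}+mF\end{pmatrix},\qquad A_{11}\text{ and }F\text{ stable}.$$
Put $P_{11}=\operatorname{Var}Z$, $P_{12}=m\operatorname{Cov}(Z,Y)$ and $P_{22}=m\operatorname{Var}Y$. In these unknowns, the Lyapunov equation is a linear system whose coefficients converge, as $m\to\infty$, to those of
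$$A_{11}P_{11}+P_{11}A_{11}^T=-C_{11},\qquad P_{12}F^T+P_{11}A_{21}^T=-C_{12},\qquad FP_{22}+P_{22}F^T=-C_{22}.$$
This system is uniquely solvable, so the unknowns converge. Hence $(Z,\sqrt m\,Y)$ converges to a pair of independent nondegenerate Gaussian vectors, which are stationary for $A_{11}$ and $F$, respectively. Nondegeneracy allows us to pass to the limit in conditional covariances.

*Contractions.* Give $u\to v$ weight $m$. Let $Y=X_v-X_u$, and let $Z$ be a basis of the differences on $V\setminus v$. Then $F=-1$. The matrix $A_{11}$ is the drift of the differences in the contracted graph, which is rooted. All positive weights on that graph arise in this way.

If $u,v\in S$, the only additional conditioning variable in (3.2) is $\sqrt m\,Y$, which is asymptotically independent of the others. Otherwise we substitute $X_v=X_u+Y$ and use $Y\to0$. In both cases, $\kappa$ converges to its value in the contracted graph.

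*Subgraphs.* Use the drift $L_0+mL_H$, where $L_0$ has positive weights on $G$ and $L_H$ has arbitrary positive weights on $H$. Let $\pi$ be the probability vector on $V(H)$ with $\pi^TL_H=0$. Its support is the set of roots of $H$. Let $Y$ be a basis of the differences on $H$, and let $Z_v=X_v-\pi^TX_{V(H)}$ for $v\notin H$.

The drift has the form above, with $F$ belonging to $H$. The matrix $A_{11}$ belongs to the graph $\bar G$ obtained by discarding the edges that enter non-roots of $H$ and then merging $H$ into one node.

Suppose that $\bar G$ is rooted. Then the inverse covariance of $(X_v-X_j)_{v\in W\setminus j}$, divided by $m$, converges to the corresponding matrix for $H$, padded with zeros. As $\Theta^W$ has zero row sums, $\Theta^W_{ij}/m$ converges to the entry for $H$ and $W\cap V(H)$. This proves the claim for such $H$.

Let $\rho$ be a root of $H$. The graph $\bar G$ is rooted in two situations.

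- If $\rho$ is a root of $G$, the merged node is a root of $\bar G$.
- Suppose $\rho$ is not a root of $G$, and $H$ is induced by $\rho$ and its descendants. A root of $G$ reaches every node outside $H$ without entering $H$, and its path to $\rho$ enters $H$ at a root of $H$. It is therefore a root of $\bar G$.

For general $H$, first pass to the subgraph induced by $\rho$ and its descendants, and then to $H$. ∎

### A.2. Proof of Proposition 3.5

We reduce each forbidden configuration to a tree with at most one additional edge. We then detect dependence through a pole in one of the weights.

**Lemma A.1.** *Let $u_1,\dots,u_b$ be rational functions of $z$ that are regular at $-1$. Define $f_0=0$ and $(1+z)f_k=f_{k-1}+u_k$. If $\sum_k\alpha_kf_k$ is regular at $-1$ for a constant vector $\alpha\neq0$, then $u_1(-1)=0$.*

*Proof.* We have $f_k=\sum_{l\le k}u_l(1+z)^{l-k-1}$. Let $k$ be the last index with $\alpha_k\ne0$. Multiplying the linear combination by $(1+z)^k$ and setting $z=-1$ gives $\alpha_ku_1(-1)=0$. ∎

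*Covariances on a tree.* In a tree directed away from its root, let $k^-$ be the parent of $k$, let $w_k$ be the weight of $k^-\to k$, and put $Y_k=X_k-X_{k^-}$. The Lyapunov equation for $\Omega=\operatorname{Var}Y$ reads
$$(w_k+w_l)\Omega_{kl}=w_{k^-}\Omega_{k^-l}+w_{l^-}\Omega_{kl^-}+C_{kl},\tag{A.1}$$
where terms indexed by the root are zero. The nonzero entries of the symmetric matrix $C$ are $C_{kk}=2(d_k+d_{k^-})$, $C_{kl}=-2d_k$ for $k=l^-$, and $C_{kl}=2d_{k^-}$ for distinct $k,l$ with the same parent.

Now add an edge $x\to c$ of weight $\varepsilon$. This adds $\varepsilon(X_x-X_c)g$ to the drift of $Y$, where $g_k=1$ for $k=c$, $g_k=-1$ for $k^-=c$, and $g_k=0$ otherwise. Let $h_k=\operatorname{Cov}(Y_k,X_x-X_c)$, computed in the tree. The derivative $K=\partial_\varepsilon\Omega|_{\varepsilon=0}$ satisfies
$$(w_k+w_l)K_{kl}=w_{k^-}K_{k^-l}+w_{l^-}K_{kl^-}+g_kh_l+h_kg_l.\tag{A.2}$$

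In the tree, let $\alpha^TY$ and $\beta^TY$ be the residuals of $X_i-X_s$ and $X_j-X_s$ after regression on the differences within $S$. Both are nonzero. Differentiating the Schur complement (3.2) gives $\partial_\varepsilon\kappa|_{\varepsilon=0}=\alpha^TK\beta$. So if $\kappa$ vanishes for all positive weights, then
$$\alpha^TK\beta=0.\tag{A.3}$$

*Two reductions.* Throughout, $s=v_b$. By Lemma 3.3, we may restrict to $P$ together with the path or ear under consideration, and then apply the following operations.

- To *shorten* is to contract $v_{b+1},\dots,v_{n-1}$, so that $n=b+1$.
- To *trim at* $k<b$ is to delete the nodes $v_l$ with $l<\min(k,a)$ and contract those with $a<l\le k$.

After each reduction, we label the path $0,1,2,\dots$ and use $a,b,c,e,n$ for the new positions.

**Part 1.** Shorten $P$ and trim at some $k<b$. Let $w_n=z$, and give the other edges weight one. The vector $\alpha$ is supported on $1,\dots,b$ and does not depend on $z$, and $0=\kappa=\sum_l\alpha_l\Omega_{ln}$. By (A.1),
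$$(1+z)\Omega_{ln}=\Omega_{l-1,n}+u_l,\qquad u_l=\Omega_{lb}+C_{ln}\qquad(l\le b),$$
with $u_l$ independent of $z$. The same recursion gives
$$\Omega_{11}=d_0+d_1,\qquad \Omega_{1l}=2^{1-l}(d_0-d_1)\quad(2\le l\le b).\tag{A.4}$$
Thus $u_1=2^{1-b}(d_0-d_1)$, also when $b=1$, and Lemma A.1 yields $d_0=d_1$. In the original labels, $d_{v_{k+1}}=d_{v_{\min(k,a)}}$ for every $k<b$. This is the first claim.

On a directed cycle through $i$ and $j$, let $s'$ and $s''$ be the first nodes of $S$ after $i$ and $j$. Apply the first claim to the spanning paths ending in $j$ and in $i$. Then $d_v$ is constant on the arcs $(j,s']$ and $(i,s'']$. By Lemma 3.4, these arcs overlap and cover the cycle.

From now on, we rescale $D$ so that $d_{v_0}=\dots=d_{v_b}=1$. After shortening, Lemma 3.2 shows that the increments $Y_1,\dots,Y_n$ of the path alone are independent, with $\operatorname{Var}Y_l=2/w_l$ for $l\le b$.

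Take $w_1=\dots=w_b=1$ and $w_n=z$, and attach a leaf $x$ to a node $e<b$ with weight $y$. By Lemma 3.2 and (A.1), the covariances $\gamma_l=\operatorname{Cov}(Y_l,Y_x)$ are
$$\gamma_l=0\ \ (l\le e),\qquad\gamma_l=\frac{2}{(1+y)^{l-e}}\ \ (e<l\le b),\qquad\gamma_n=\frac{\gamma_b}{y+z}.\tag{A.5}$$

**Part 2.** Suppose such a path exists. Contract its nodes outside $P$ to a single leaf $x\in S$, shorten, and trim at $e$, so that $e=0$.

Regress first on the differences within $S\setminus x$. The two residuals are $\sum_{l\le b}\tilde\alpha_lY_l$ and $Y_n$, where $\tilde\alpha\neq0$ does not depend on $y$. They are uncorrelated. The remaining conditioning variable is $X_x-X_s=Y_x-\sum_{l\le b}Y_l$. By (A.5), its covariances with the two residuals are
$$2\sum_{l\le b}\tilde\alpha_l\big((1+y)^{-l}-1\big)\qquad\text{and}\qquad\gamma_n.$$
Both are nonzero for generic $y$, and $\kappa$ is a nonzero multiple of their product. This is a contradiction.

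**Part 3.** Suppose first that $e<b<c$. If $e<a$, then $P$ and the ear contain a proper trek with top $v_e$, contradicting Lemma 3.4. If $e\ge a$, reroute $P$ through the ear. The segment $v_e\to\dots\to v_b$ then violates part 2 for the new path.

It remains to exclude $c\le b$ with $(e,c)\ne(n,0)$. We treat the last edge of the ear as the edge of weight $\varepsilon$, and contradict (A.3) in four cases.

**Case 1: $c>a$ and $e>b$.** Trim at $c-1$, and contract the nodes after $v_c$ up to $v_b$. Now $i=0$ and $b=c=1$. If $e<n$, contract the inner nodes of the ear into $v_e$. If $e=n$, append them to the path. In either case we obtain a path $0\to\dots\to N$ with an additional edge $q\to1$, where $q\ge2$.

Let $w_1=z$, and give the other path edges weight one. By Lemma 3.2, $Y_1$ is independent of $(Y_2,\dots,Y_N)$, whose law is that of the path starting at $1$. Hence $\alpha^TY=-Y_1$ and $h_1=\beta_1=0$, and neither $h$ nor $\beta$ depends on $z$. By (A.2),
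$$K_{11}=0,\qquad(1+z)K_{1l}=K_{1,l-1}+h_l\quad(l\ge2).$$
Now (A.3) and Lemma A.1 force $h_2=0$. But the calculation (A.4), for the path starting at $1$, gives
$$h_2=\sum_{l=2}^q\Omega_{2l}=d_1+d_2+(1-2^{2-q})(d_1-d_2)>0.$$

**Case 2: $c=e=b$.** Shorten, trim at $b-1$, and contract the inner nodes of the ear to one node $x$. The tree has edges $i\to s$, $s\to j$ and $s\to x$, and the additional edge is $x\to s$.

Here $Y_s$ is independent of $(Y_j,Y_x)$. Hence $\alpha^TY=-Y_s$, $h_j=2/(w_j+w_x)$, and $K_{sl}=h_l/(w_s+w_l)$ for $l\in\{j,x\}$. If $x\notin S$, then $\beta^TY=Y_j$, and (A.3) fails. If $x\in S$, then $\beta^TY=Y_j-(h_j/h_x)Y_x$, and
$$-\alpha^TK\beta=h_j\Big(\frac1{w_s+w_j}-\frac1{w_s+w_x}\Big),$$
which is nonzero for $w_j\ne w_x$.

In the last two cases, the tree contains a path $0\to\dots\to N$ with $N>b$, $w_N=z$ and all other path weights equal to one. The vector $\alpha$ is supported on $1,\dots,b$. Neither $\alpha$ nor the entries $K_{kl}$ with $k,l<N$ depend on $z$. By (A.2),
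$$(1+z)K_{kN}=K_{k-1,N}+u_k,\qquad u_k=K_{k,N-1}+g_kh_N+h_kg_N\qquad(k\le b).$$
Solving the first row of (A.2) gives
$$2^Nu_1=\sum_{l=1}^N2^l(g_1h_l+h_1g_l).\tag{A.6}$$

**Case 3: either $e\le b$ and $(c,e)\neq(b,b)$, or $c\le a$ and $b<e<n$.** After shortening, we have $N=n=b+1$, $e\le b$ and $(c,e)\ne(b,b)$.

If $e=b$, contract the ear to a single edge. If $e<b$, its inner nodes lie outside $S$ by part 2. We again contract it to a single edge, unless $c\in\{e,e+1\}$. In that event the ear has an inner node, and we keep one such node $x$, with weight $y=2$. If $c\ge1$, trim at $\min(e,c-1)$. Then $c\le1$ or $e=0$, and
$$h_l=\gamma_l+2\cdot\mathbf 1_{c<l\le e}-2\cdot\mathbf 1_{e<l\le c}.$$
Here $\gamma$ is given by (A.5) if an inner node was kept, and $\gamma=0$ otherwise. At $z=-1$, every $\gamma_l$ is regular and nonnegative.

Since $\beta^TY=Y_n$, (A.3) and Lemma A.1 force $u_1(-1)=0$. We evaluate (A.6) at $z=-1$.

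- If $c\ge2$, then $g_1=0$ and $h_1=-2$, so $2^Nu_1=2^{c+1}$.
- If $c=1$, the terms involving $h_1$ cancel, so $2^Nu_1=\sum_{l\ge2}2^lh_l$. All terms are nonnegative, and $h_2>0$.
- If $c=0$, then $2^Nu_1=-2h_1-\sum_{l\ge1}2^lh_l$. All $h_l$ are nonnegative, and $h_1>0$.

In each case $u_1(-1)\ne0$, a contradiction.

**Case 4: $1\le c\le a$ and $e=n$.** The ear closes a cycle through $i$ and $j$, so part 1 gives $d_v=1$ at every node. Shorten and trim at $c-1$, so that $c=1$. If no inner node of the ear lies in $S$, contract them all into $j$, and put $N=n$. Otherwise contract them to one node $N=n+1\in S$. The additional edge is $N\to1$.

The increments $Y_1,\dots,Y_N$ are independent. Therefore $h_1=0$, $h_l=2$ for $1<l<N$, and $h_N=2/z$. The residual $\beta^TY$ equals $Y_N$ if $N=n$, and is a nonzero multiple of $Y_n-zY_N$ if $N=n+1$. In both cases, (A.3) shows that $\sum_k\alpha_kK_{kN}$ is regular at $z=-1$. Lemma A.1 then gives $u_1(-1)=0$, whereas (A.6) gives
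$$2^Nu_1(-1)=\sum_{l=2}^{N-1}2^{l+1}-2^{N+1}=-8.$$
This contradiction completes the proof. ∎
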